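# Misleading a Learning Defender with a Single Bonus

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a Stackelberg security game, an attacker can mislead a learning defender by imitating payoffs that are not his own. Gan, Guo, Tran-Thanh, An and Wooldridge proved that one of his optimal imitations makes the defender play a *maximin strategy*. We give a short proof of this theorem. The attacker reports the zero-sum payoffs plus a constant bonus on one target. The bonus bounds the sum of the players' utilities, and the theorem follows with no formula for the maximin strategy and no case analysis. We then prove the stronger form of the theorem, for fully mixed maximin strategies, by a perturbation in place of the Karush–Kuhn–Tucker conditions. Finally, we give a short correctness proof for the same authors' algorithm for counteracting the manipulation.

## 1 Introduction

In a Stackelberg security game (SSG), a defender commits to a randomized protection of some targets, and an attacker then picks one to attack. A defender who does not know the attacker's payoffs can try to learn her optimal commitment from his responses [8], but the attacker may respond according to fake payoffs. The main theorem of Gan et al. [4] describes the result: it is optimal for him to lead the defender to a maximin strategy, which she could have computed without observing him. If that strategy is fully mixed, then every optimal lie leads to it, and claiming that the game is zero-sum is one such lie.

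We prove both statements in full, together with the algorithmic theorem of [4]. Results of [4] are cited by their arXiv numbers.

(i) *The maximin theorem* [4, Theorem 3]. The original proof writes down a coverage vector, checks that it is feasible and maximin, and verifies a fake type under an extra inequality on the payoffs. It then revisits the verification for the case where the inequality fails. We observe that *any* maximin strategy, paired with *any* target, is an equilibrium once a constant is added to the zero-sum payoffs of that target. The attacker can therefore just pick his favorite pair. This removes the formula, its verification and the second case.

(ii) *The fully mixed case* [4, Theorem 4]. The original proof uses three lemmas and a corollary, beginning with a Karush–Kuhn–Tucker analysis of equilibria. We use one lemma, proved by moving a little coverage off one target.

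(iii) *The optimal policy* [4, Theorem 10]. The original proof turns a hypothetical good policy into the algorithm's output one type at a time, and rechecks incentives and efficiency after each exchange. We show that the types choose from a nested sequence of menus, so no intermediate policies are needed.

The only outside result we use is that an equilibrium can be computed in polynomial time [3]. It enters only the running time in (iii).

**Additional Related Work.** Imitative deception in Stackelberg games was introduced in [5]. Two ingredients of our main proof come from [4]: altering the zero-sum type at one target, and deducing optimality from the defender's maximin guarantee. There, only the reward of that target is altered. We shift its reward and penalty together, which makes the sum of the utilities independent of the coverage. Nguyen and Xu [9] characterize the equilibrium of a closely related deception model for SSGs; we have not compared our proofs with theirs.

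Birmpas et al. [1] show that in a bimatrix game an outcome can be induced exactly when it gives the leader at least her maximin utility. They also modify zero-sum payoffs, and their proof uses Farkas' lemma. Their fake payoff for one action involves the leader's utility at another action, so it need not be an SSG type. Chen et al. [2] shift the leader's payoffs by action-dependent constants, in a way related to our bonus, before applying the construction of [1]. Moving coverage away from a target that is not attacked is a standard device in SSGs [6]. Lemma 8 below is known [4, 7], and we include its proof.

## 2 SSG Preliminaries

There are $m\ge 1$ resources and a set $T=\{1,\dots,n\}$ of targets, with $n>m$. A defender strategy is a *coverage vector* in
$$\mathcal C=\Big\{\mathbf c\in[0,1]^n:\ \sum_{i\in T}c_i\le m\Big\}.$$
The defender has rewards and penalties $r^{\rm d}_i>p^{\rm d}_i$. An *attacker type* is a pair $\theta=(\mathbf r^\theta,\mathbf p^\theta)$ of real vectors with $r^\theta_i>p^\theta_i$ for all $i$, and $\Theta$ is the set of all types. An attack on $i$ under coverage $\mathbf c$ gives the utilities
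$$u^{\rm d}(\mathbf c,i)=c_i\,r^{\rm d}_i+(1-c_i)\,p^{\rm d}_i,\qquad u^{\rm a}_\theta(\mathbf c,i)=(1-c_i)\,r^\theta_i+c_i\,p^\theta_i .$$
Both depend on $\mathbf c$ only through $c_i$. The first is strictly increasing in $c_i$ and the second is strictly decreasing.

Let $\mathrm{BR}_\theta(\mathbf c)=\arg\max_{i}u^{\rm a}_\theta(\mathbf c,i)$ be the set of best responses. A *strong Stackelberg equilibrium (SSE) on $\theta$* is a pair $(\mathbf c,i)$ that maximizes $u^{\rm d}$ subject to $\mathbf c\in\mathcal C$ and $i\in\mathrm{BR}_\theta(\mathbf c)$. One exists by compactness, and we write $\hat u(\theta)$ for the defender's utility in it.

The *maximin utility* is $\bar u=\max_{\mathbf c\in\mathcal C}\min_i u^{\rm d}(\mathbf c,i)$. The strategies attaining it are the *maximin strategies*, and they form a nonempty compact set $\mathcal M$. Since the defender can commit to one of them against any type,
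$$\hat u(\theta)\ge\bar u\qquad\text{for all }\theta\in\Theta. \tag{1}$$
The *zero-sum type* is $\beta_0=(-\mathbf p^{\rm d},-\mathbf r^{\rm d})$, whose utility is $-u^{\rm d}$. Its best responses minimize the defender's utility, so $\hat u(\beta_0)=\bar u$.

**Example 1.** Take one resource and three targets. Let the defender's utilities at the targets be $(c_1,\ c_2,\ 1+c_3)$, and the attacker's be $(1-c_1,\ 1-c_2,\ 2-2c_3)$. In the SSE the coverage is $(\frac15,\frac15,\frac35)$, target 3 is attacked, and the attacker gets $\frac45$. The only maximin strategy is $(\frac12,\frac12,0)$, and $\bar u=\frac12$.

## 3 Inducing a Maximin Strategy

As in [4], we treat learning as a single report. The attacker names a type, and an SSE on that type is played. An example shows why the zero-sum report may need a correction.

**Example 2.** If the attacker in Example 1 reports $\beta_0$, the defender plays $(\frac12,\frac12,0)$. To be consistent with his report he must attack target 1 or 2, which earns him only $\frac12$. Suppose he adds a bonus of $\frac12$ to target 3 and reports the utilities $(-c_1,\ -c_2,\ -\frac12-c_3)$. The defender's commitment stays the same, but all three targets now tie. The SSE selects target 3, and his true utility is $2$.

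**Optimal Attacker Report.** An attacker of true type $\theta$ solves
$$\max_{\beta,\mathbf z,t}\ u^{\rm a}_\theta(\mathbf z,t)\qquad\text{s.t.}\quad \beta\in\Theta\ \text{ and }\ (\mathbf z,t)\text{ is an SSE on }\beta. \tag{2}$$
The bonus of Example 2 solves this program in every game.

**Theorem 3** ([4, Theorem 3]). *Program (2) has an optimal solution $(\beta,\mathbf z,t)$ with $\mathbf z\in\mathcal M$.*

*Proof.* Choose $(\mathbf z,t)$ to maximize $u^{\rm a}_\theta$ over the compact set $\mathcal M\times T$, and let $\delta=u^{\rm d}(\mathbf z,t)-\bar u\ge0$. Let $\beta$ be the zero-sum type with $\delta$ added to both the reward and the penalty of $t$. Then $\beta\in\Theta$, and for every $\mathbf c$,
$$u^{\rm d}(\mathbf c,i)+u^{\rm a}_\beta(\mathbf c,i)=\begin{cases}\delta&\text{if } i=t,\\ 0&\text{if } i\ne t.\end{cases} \tag{3}$$

*Feasibility.* Against any $\mathbf c\in\mathcal C$, some target gives the defender at most $\bar u$. By (3), a best response of $\beta$ therefore earns at least $-\bar u$, and so leaves the defender at most $\bar u+\delta=u^{\rm d}(\mathbf z,t)$. Against $\mathbf z$, type $\beta$ earns exactly $-\bar u$ at $t$ and at most $-\bar u$ elsewhere, so $t\in\mathrm{BR}_\beta(\mathbf z)$. Hence $(\mathbf z,t)$ is an SSE on $\beta$.

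*Optimality.* Let $(\mathbf c,i)$ be an SSE on any type. By (1), $u^{\rm d}(\mathbf c,i)\ge\bar u$. Lowering $z_i$ to $\min\{z_i,c_i\}$ therefore turns $\mathbf z$ into a strategy $\mathbf z'$ that is still in $\mathcal M$. By monotonicity and the choice of $(\mathbf z,t)$,
$$u^{\rm a}_\theta(\mathbf c,i)\le u^{\rm a}_\theta(\mathbf z',i)\le u^{\rm a}_\theta(\mathbf z,t).\qquad\blacksquare$$

A strategy $\mathbf c$ is *fully mixed* if $0<c_i<1$ for all $i$. When a maximin strategy is fully mixed, no bonus is needed, and every optimal report forces that strategy. The proof is in Appendix A.

**Theorem 4** ([4, Theorem 4]). *Let $\bar{\mathbf c}\in\mathcal M$ be fully mixed. If $(\beta,\mathbf z,t)$ is any optimal solution of Program (2), then the defender plays $\bar{\mathbf c}$ in every SSE on $\beta$. Moreover, some optimal solution reports the zero-sum type $\beta_0$.*

## 4 Verifying the Optimal Policy — Nested Menus

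We turn to the countermeasure proposed in [4]. In this section the true and the reported type both lie in a finite set $\{\theta_1,\dots,\theta_\lambda\}$. The defender's payoffs are non-negative, so uniform coverage shows that $\bar u>0$. We abbreviate $u^{\rm a}_{\theta_\ell}$ to $u_\ell$ and $\hat u(\theta_\ell)$ to $\hat u_\ell$. Utilities and best responses are extended to all $\mathbf c\in\mathbb R^n_{\ge0}$ by the same formulas.

**Policies.** A *policy* $\pi$ assigns to each report $\theta_\ell$ an outcome $(\mathbf c,i)$ with $\mathbf c\in\mathcal C$ and $i\in\mathrm{BR}_{\theta_\ell}(\mathbf c)$. Each type $\theta_\ell$ selects his favorite outcome $o_\ell$ among $\pi(\theta_1),\dots,\pi(\theta_\lambda)$, breaking ties in the defender's favor. The *efficiency* of the policy is
$$\mathrm{EoP}(\pi)=\min_\ell\ u^{\rm d}(o_\ell)/\hat u_\ell .$$
The policy is *incentive compatible* if $u_\ell(\pi(\theta_\ell))\ge u_\ell(\pi(\theta_k))$ for all $k$ and $\ell$.

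The following is the algorithm of [4]. Efficiency is defined only for policies, so we make explicit in the last step the check that $\pi$ is one.

> **Algorithm 1.** Input: the game and a threshold $\xi\ge0$.
>
> 1. Find an SSE strategy $\hat{\mathbf c}^\ell$ on each type $\theta_\ell$. Number the types so that $\hat u_1\ge\dots\ge\hat u_\lambda$.
> 2. For $\ell=1,\dots,\lambda$, define $\mathbf h^\ell$ by
> $$h^\ell_i=\max\Big\{0,\ \ \frac{\xi\hat u_\ell-p^{\rm d}_i}{r^{\rm d}_i-p^{\rm d}_i},\ \ \max_{k<\ell}\frac{r^{\theta_k}_i-v_k}{r^{\theta_k}_i-p^{\theta_k}_i}\Big\},$$
> omitting the last term when $\ell=1$. Pick $t_\ell\in\mathrm{BR}_{\theta_\ell}(\mathbf h^\ell)$, and let $\mathbf z^\ell$ be the coordinatewise minimum of $\mathbf h^\ell$ and $\hat{\mathbf c}^\ell$. Set $\pi(\theta_\ell)=(\mathbf z^\ell,t_\ell)$ and $v_\ell=u_\ell(\mathbf z^\ell,t_\ell)$.
> 3. Return $\pi$ if it is a policy with $\mathrm{EoP}(\pi)\ge\xi$. Otherwise answer "none".

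Define the $\ell$-th *menu* to be the set of outcomes that meet the defender's threshold for $\theta_\ell$ and tempt no earlier type:
$$A_\ell=\big\{o\in\mathbb R^n_{\ge0}\times T:\ u^{\rm d}(o)\ge\xi\hat u_\ell,\ \text{ and }\ u_k(o)\le v_k\text{ for all }k<\ell\big\}. \tag{4}$$
The next lemma, proved in Appendix B, says that the algorithm gives each type his favorite item on his menu.

**Lemma 5.** *Suppose some policy has efficiency at least $\xi$. Then the map $\pi$ built in Step 2 is a policy, and $\pi(\theta_\ell)\in\arg\max_{o\in A_\ell}u_\ell(o)$ for every $\ell$.*

**Theorem 6** ([4, Theorem 10]). *Algorithm 1 runs in polynomial time. If some policy has efficiency at least $\xi$, it returns such a policy, and that policy is incentive compatible. Otherwise it answers "none".*

*Proof.* If no policy has efficiency at least $\xi$, Step 3 answers "none". Otherwise Lemma 5 applies, and
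$$A_1\subseteq A_2\subseteq\dots\subseteq A_\lambda .$$
Indeed, in passing from $A_\ell$ to $A_{\ell+1}$ the defender's threshold does not rise, and the one new constraint $u_\ell\le v_\ell$ already holds throughout $A_\ell$.

So every outcome of $\pi$ lies in $A_\lambda$. On that set $u_k\le v_k$ for all $k$, by (4) when $k<\lambda$ and by Lemma 5 when $k=\lambda$. This is incentive compatibility. As ties favor the defender, she gets at least $u^{\rm d}(\pi(\theta_\ell))\ge\xi\hat u_\ell$ against $\theta_\ell$, so Step 3 returns $\pi$.

Step 1 takes polynomial time, with one linear program for each type and target [3]. Steps 2 and 3 take $O(n\lambda^2)$ arithmetic operations. Each $v_\ell$ either comes directly from the input and Step 1, or is an affine function of a single earlier $v_k$ with coefficients formed from four payoffs. Bit lengths thus grow additively and stay polynomial. $\blacksquare$

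## 5 Conclusion

The maximin theorem rests on two facts. A constant bonus makes any maximin strategy, paired with any target, an equilibrium. In addition, every equilibrium is at most as good for the attacker as one of these pairs. The first fact holds in every finite Stackelberg game, by the same proof. The second uses only that utilities are monotone in the coverage of the attacked target and that coverage can be lowered freely. The proof of Theorem 3 therefore applies unchanged to any nonempty, compact, downward-closed $\mathcal C\subseteq[0,1]^n$.

# Appendix

## A The Fully Mixed Case

**Lemma 7.** *Let $\bar{\mathbf c}\in\mathcal M$ be fully mixed, and let $\beta$ be a type with $\hat u(\beta)=\bar u$. Then $\mathrm{BR}_\beta(\bar{\mathbf c})=T$, and the defender plays $\bar{\mathbf c}$ in every SSE on $\beta$.*

*Proof.* Suppose $j\notin\mathrm{BR}_\beta(\bar{\mathbf c})$. Take $\varepsilon>0$ of coverage from $j$ and share it equally among the other targets. For small $\varepsilon$ the result lies in $\mathcal C$, and $j$ is still not a best response. Every other target now gives the defender more than $\bar u$, which contradicts $\hat u(\beta)=\bar u$. So $\mathrm{BR}_\beta(\bar{\mathbf c})=T$.

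Let $(\mathbf c,i)$ be an SSE on $\beta$. Since $i$ is also a best response to $\bar{\mathbf c}$, we have $u^{\rm d}(\mathbf c,i)\ge u^{\rm d}(\bar{\mathbf c},i)$, that is, $c_i\ge\bar c_i$. Hence, for every $j$,
$$u^{\rm a}_\beta(\mathbf c,j)\le u^{\rm a}_\beta(\mathbf c,i)\le u^{\rm a}_\beta(\bar{\mathbf c},i)=u^{\rm a}_\beta(\bar{\mathbf c},j),$$
so $c_j\ge\bar c_j$. Finally $\sum_j\bar c_j=m$, since otherwise raising every coordinate slightly would guarantee more than $\bar u$. Thus $\mathbf c=\bar{\mathbf c}$. $\blacksquare$

### A.1 Proof of Theorem 4

Let $(\beta,\mathbf z,t)$ be any optimal solution; one exists by Theorem 3. Lemma 7, applied to $\beta_0$, gives $t\in\mathrm{BR}_{\beta_0}(\bar{\mathbf c})$. Hence $u^{\rm d}(\bar{\mathbf c},t)=\bar u$, and $(\beta_0,\bar{\mathbf c},t)$ is feasible for Program (2).

Comparing the optimal solution with this feasible one gives $z_t\le\bar c_t$, while (1) gives $z_t\ge\bar c_t$. So $z_t=\bar c_t$, and $(\beta_0,\bar{\mathbf c},t)$ is optimal too. Also $\hat u(\beta)=u^{\rm d}(\mathbf z,t)=\bar u$, so by Lemma 7 the defender plays $\bar{\mathbf c}$ in every SSE on $\beta$. $\blacksquare$

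## B Choices from the Menus

The following fact appears in [7, Section 3.3] and [4, Lemma 16]. We give the argument of the latter.

**Lemma 8.** *If $(\hat{\mathbf c},j)$ is an SSE on $\theta$, then $\max_i u^{\rm a}_\theta(\mathbf c,i)\ge\max_i u^{\rm a}_\theta(\hat{\mathbf c},i)$ for all $\mathbf c\in\mathcal C$.*

*Proof.* Let $w=\max_i u^{\rm a}_\theta(\mathbf c,i)$. If the claim fails, then $u^{\rm a}_\theta(\mathbf c,j)\le w<u^{\rm a}_\theta(\hat{\mathbf c},j)$. So some coverage $x\in(\hat c_j,c_j]$ of target $j$ gives the attacker exactly $w$ there. Lowering $c_j$ to $x$ makes $j$ a best response and gives the defender more than $u^{\rm d}(\hat{\mathbf c},j)$, a contradiction. $\blacksquare$

### B.1 Proof of Lemma 5

Solving the inequalities in (4) for the coverage shows that a pair $(\mathbf c,i)\in\mathbb R^n_{\ge0}\times T$ lies in $A_\ell$ exactly when $c_i\ge h^\ell_i$. Hence $(\mathbf h^\ell,t_\ell)$ maximizes $u_\ell$ over $A_\ell$.

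Let $\pi^*$ be a policy of efficiency at least $\xi$, and let $o_\ell$ be the outcome that $\theta_\ell$ selects under $\pi^*$. We show by induction on $\ell$ that $o_\ell\in A_\ell$ and that $\pi(\theta_\ell)$ maximizes $u_\ell$ over $A_\ell$.

We have $u^{\rm d}(o_\ell)\ge\xi\hat u_\ell$. For $k<\ell$, the choice of $o_k$ and the induction hypothesis give $u_k(o_\ell)\le u_k(o_k)\le v_k$. So $o_\ell\in A_\ell$, and therefore
$$u_\ell(\mathbf h^\ell,t_\ell)\ \ge\ u_\ell(o_\ell)\ \ge\ u_\ell(\pi^*(\theta_\ell))\ \ge\ \max_i u_\ell(\hat{\mathbf c}^\ell,i). \tag{5}$$
The last step is Lemma 8, since $\pi^*(\theta_\ell)$ prescribes a best response of $\theta_\ell$. Taking $i=t_\ell$ in (5) gives $h^\ell_{t_\ell}\le\hat c^\ell_{t_\ell}$, so $z^\ell_{t_\ell}=h^\ell_{t_\ell}$. Thus $\pi(\theta_\ell)$ also lies in $A_\ell$ and maximizes $u_\ell$ there, which completes the induction.

It remains to see that $\pi$ is a policy. We have $\mathbf z^\ell\in\mathcal C$ because $\mathbf 0\le\mathbf z^\ell\le\hat{\mathbf c}^\ell$. Each $z^\ell_i$ equals $h^\ell_i$ or $\hat c^\ell_i$, so the choice of $t_\ell$ and (5) give $u_\ell(\mathbf z^\ell,i)\le u_\ell(\mathbf h^\ell,t_\ell)=u_\ell(\mathbf z^\ell,t_\ell)$. Hence $t_\ell\in\mathrm{BR}_{\theta_\ell}(\mathbf z^\ell)$. $\blacksquare$
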